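# Tails of Score-Guided Proximal Projection: An Inverse-Square Law and a Random Walk on the Gabriel Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-Guided Proximal Projection (SGPP) ties a Rectified Flow sampler to a reference image through a Gaussian term of width $\sigma_p$. Under the posterior it aims at, the chance of landing a fixed distance $R$ from a reference on the data is exponentially small in $R^2/\sigma_p^2$. We show that the sampler itself obeys an inverse-square law. For every compactly supported prior on $\mathbb R^D$ with mass $e^{-L}$ within distance $r$ of the reference, the chance is at most $C(L+\sqrt D)^3(\sigma_p^2/R^2+r^3/R^3)$. This is optimal up to an absolute constant when $L\gtrsim\sqrt D$. We also identify where the stray samples go. On a generic finite data set containing the reference, each Gabriel neighbour of the reference is returned with probability asymptotic to a positive multiple of $\sigma_p^2$, and all other errors are exponentially rare. Repeated reconstruction therefore converges to a random walk on the Gabriel graph of the data.

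## 1 Introduction

A pretrained Rectified Flow (Liu et al., 2022) can be steered toward a reference image without further training. The SGPP sampler of Bansal and Scott (2026) does this by adding the score of a Gaussian centred at the reference to the model's score. The width $\sigma_p$ of that Gaussian is meant as a tolerance: when it is small, the output should keep the identity of the input. We ask how reliable this tolerance is. *How often does SGPP return something far from its reference, and where does it go when it does?*

Two kinds of analysis come near this question.

**Local Geometry.** Bansal and Scott study the deterministic SGPP update inside a tube around the data manifold and describe its fixed points. This does not determine which part of the data a sampler started from noise will reach.

**Bias of Approximate Guidance.** Adding scores does not in general sample the product of the densities (Du et al., 2023; Bradley and Nakkiran, 2024). For related posterior samplers, the bias has a Feynman–Kac representation (Porteous et al., 2026), and hallucinated modes have been observed numerically (Burns and Fridovich-Keil, 2026). These results do not give the order of the hallucination probability, or say which modes occur.

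In this work, we answer both parts of the question.

- **Inverse-Square Law:** We bound the tail for every compactly supported prior, with no smoothness, curvature or convexity assumption (Theorem 3.4). The bound is optimal jointly in the tolerance, the rarity of the reference, and its distance from the data (Theorem 3.5).
- **Gabriel Selection:** On finite data, the errors of order $\sigma_p^2$ are exactly the points $z$ for which the ball with diameter $[x_{\rm ref},z]$ contains no other data point (Theorem 4.2). A distant point with an empty ball is thus exponentially more likely than a close point without one.

Related work and all proofs are in the appendices.

## 2 Preliminaries and Notation

**The Sampler.** Let $\mu$ be a probability measure on $\mathbb R^D$ with compact support $\mathcal M$. Let $p_t$ be the density of $(1-t)Z+tG$, where $Z\sim\mu$ and $G\sim\mathcal N(0,I)$ are independent. The SGPP sampler (Bansal and Scott, 2026, Eq. 4), based on an SDE of Rout et al. (2024), runs from $t=1$ to $t=0$:

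$$dX_t=\Big(-\frac{X_t}{1-t}-\frac{2t}{1-t}\Big[\nabla\log p_t(X_t)-\frac{X_t-(1-t)x_{\rm ref}}{(1-t)^2\sigma_p^2+t^2}\Big]\Big)dt+\sqrt{\frac{2t}{1-t}}\,d\bar W_t. \tag{1}$$

Its output is $X_0=\lim_{t\downarrow0}X_t$.

**Signal-to-Noise Coordinates.** Translate the data so that $x_{\rm ref}=0$, and set

$$b=\sigma_p^2,\qquad \lambda=\frac{(1-t)^2}{t^2},\qquad \gamma_\lambda=\frac{\lambda}{1+b\lambda},\qquad x_\lambda=\frac{X_t}{1-t},\qquad\theta_\lambda=\lambda x_\lambda .$$

Let $q_\lambda(dz)\propto e^{-\lambda|z-x_\lambda|^2/2}\mu(dz)$, with mean $m_\lambda$ and total variance $V_\lambda$. We often omit the subscript $\lambda$. By Tweedie's formula, (1) becomes

$$\lambda\,dx=\big(m-x-\tfrac\gamma\lambda x\big)d\lambda+dW,\qquad\text{equivalently}\qquad d(\gamma\theta)=\gamma\,(m\,d\lambda+dW). \tag{2}$$

Here $W$ is a Brownian motion with filtration $(\mathcal F_\lambda)$. For $S\le\lambda$, integration gives

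$$x_\lambda=\frac{S\gamma_S}{\lambda\gamma_\lambda}x_S+\frac1{\lambda\gamma_\lambda}\int_S^\lambda\gamma_sm_s\,ds+n_{S,\lambda},\qquad n_{S,\lambda}=\frac1{\lambda\gamma_\lambda}\int_S^\lambda\gamma_s\,dW_s. \tag{3}$$

The first two terms form a convex combination of $x_S$, the $m_s$, and $0$. The last is Gaussian with covariance at most $I/\lambda$. The function $\gamma$ is increasing and concave, with

$$\gamma\le\min(\lambda,1/b),\qquad\gamma-\lambda\gamma'=b\gamma^2,\qquad \tfrac13\lambda\gamma^2\le\int_0^\lambda\gamma_s^2\,ds\le\lambda\gamma^2. \tag{4}$$

**Initialization.** Starting at $t=1$ means $\theta_0=0$. The mean $m$ is bounded and uniformly Lipschitz in $\theta$, since its Jacobian is the covariance of $q$. Picard iteration therefore gives a unique solution of (3) with $S=0$, including when $b=0$. By Gronwall's inequality, this solution is the limit of those started at $t_0\uparrow1$ from tight initial values. For the same reason, at fixed $T$, $x_T$ converges almost surely as $b\to0$ to its value at $b=0$.

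**Rarity of the Reference.** Fix $r\ge0$ such that the closed ball of radius $r$ about the reference has positive mass, and call that mass $e^{-L}$. Put $\ell=L+\sqrt D$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 3 Geometric Framework: The Inverse-Square Law

### 3.1 Two Potentials

Suppose the reference is a data point and the denoiser currently favours another point $z$. When $b\lambda\ll1$, the two pulls in (2) cancel at the midpoint $z/2$, which is equally close to both candidates. The drift alone barely separates them, so the noise can keep the wrong one ahead for a long time. We use two potentials to control this effect for arbitrary data.

The first is a smoothed length of the shortest route from the reference to the data through $x$. Define

$$\delta^2=-\frac2\lambda\log\int e^{-\lambda|z-x|^2/2}\mu(dz),\qquad \Psi=\sqrt{|x|^2+D/\lambda}+\sqrt{\delta^2+D/\lambda}+3\sqrt{D/\lambda}.$$

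Restricting the integral to $\{|z|\le r\}$ gives

$$|x|\le\Psi\le2|x|+r+\sqrt{2L/\lambda}+5\sqrt{D/\lambda}. \tag{5}$$

**Proposition 3.1 (No Escape).** *There is a predictable process $\zeta$ with $|\zeta|\le2$ such that $\Psi-Q$ is nonincreasing, where $dQ=\lambda^{-1}\zeta\cdot dW$. If $b>0$, then $x_\lambda$ converges almost surely to a point $x_\infty\in\mathcal M$.*

A distant output therefore requires the path to stay distant for a long time. The second potential limits how long this can last. Let $\nu$ be $\mu$ conditioned on $\{|z|\le r\}$, let $\bar z$ be its mean, and put $Y_\lambda=\gamma_\lambda\,\mathrm{KL}(\nu\|q_\lambda)$.

**Proposition 3.2 (Entropy Budget).** *Fix $s\ge0$ and let $u=u(\lambda)=\int_s^\lambda\gamma^2|m-\bar z|^2$. On a possibly enlarged probability space there is a real Brownian motion $B$, independent of $\mathcal F_s$, such that for all $\lambda\ge s$,*

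$$0\le Y_\lambda\le Y_s+B(u)+\tfrac b2u+L\gamma_\lambda+r\sqrt{\lambda u}+r^2\lambda^2. \tag{6}$$

*Moreover, $Y_s\le sL+\frac12(|\theta_s|+sr)^2$.*

While the path stays distant and $b\lambda\le1$, the clock $u$ grows at least like $\lambda^3$. Inequality (6) then forces a Brownian motion to stay above a slowly moving boundary, which has probability of order $u^{-1/2}$.

**Proposition 3.3 (Persistence).** *Let $\Gamma_S=\ell^3+S^2+|\theta_S|^2$. If $b\ge0$, $0\le S\le\Lambda$ and $\Lambda^{3/2}(b+r^3)\le1$, then*

$$\mathbb P(\Psi_\Lambda>1\mid\mathcal F_S)\le C\,\Gamma_S\,\Lambda^{-3/2}. \tag{7}$$

*If $b>0$, then for every $S\ge0$,*

$$\mathbb P(|x_\infty|\ge2\mid\mathcal F_S)\le C\,\Gamma_S\,(b+r^3). \tag{8}$$

### 3.2 The Sharp Tail

Equation (2) is invariant under $(z,x,b,\lambda)\mapsto(az,ax,a^2b,\lambda/a^2)$. Rescaling (8) with $S=0$ gives the following.

**Theorem 3.4 (Inverse-Square Law).** *For every compactly supported prior, every reference, and all $\sigma_p,R>0$,*

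$$\mathbb P\big(|X_0-x_{\rm ref}|\ge R\big)\le C\,(L+\sqrt D)^3\Big(\frac{\sigma_p^2}{R^2}+\frac{r^3}{R^3}\Big).$$

Two data points already attain this order.

**Theorem 3.5 (Sharpness).** *There are absolute constants $c,L_0>0$ with the following property. Let $L\ge L_0$, $\sigma_p,R>0$ and $r\ge0$ satisfy*

$$\varepsilon:=L^3\Big(\frac{\sigma_p^2}{R^2}+\frac{r^3}{R^3}\Big)\le1.$$

*Let $v$ be a unit vector, and let $\mu$ put mass $e^{-L}$ at $x_{\rm ref}-rv$ and the rest at $x_{\rm ref}+Rv$. Then $\mathbb P(X_0=x_{\rm ref}+Rv)\ge c\varepsilon$.*

For $L\ge\max(L_0,\sqrt D)$ and $\varepsilon\le1$, the worst-case tail is therefore $\varepsilon$ up to absolute constants. The term $r^3/R^3$ survives as $\sigma_p\to0$, so the hard-guidance limit is not the nearest-point projection.

## 4 From Tails to a Random Walk

The heavy tail occurs on every generic finite data set, and there we can locate it.

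**Assumption 4.1 (Generic Finite Data).** The support $\mathcal M$ is finite, has at least two points, and no three of its points form a right angle.

Distinct points $y,z\in\mathcal M$ are *Gabriel neighbours* (Gabriel and Sokal, 1969) if the closed ball with diameter $[y,z]$ contains no other data point. Equivalently, $\langle w-y,w-z\rangle>0$ for every other $w\in\mathcal M$. Let $P_{\sigma_p}(y,z)$ be the probability that SGPP returns $z$ from the reference $y$.

**Theorem 4.2 (Gabriel Selection).** *Under Assumption 4.1, let $y\ne z$ be data points.*

1. *If they are Gabriel neighbours, then $\kappa(y,z)=\lim_{\sigma_p\to0}P_{\sigma_p}(y,z)/\sigma_p^2$ exists and lies in $(0,\infty)$.*
2. *Otherwise, $P_{\sigma_p}(y,z)\le Ce^{-c/\sigma_p^2}$, with $c,C$ depending on $\mu$.*

Now use each output as the next reference, as in several rounds of reconstruction. Let $\mathcal K$ be the Markov generator with rates $\kappa$ on Gabriel edges and no other jumps. The theorem says that $P_{\sigma_p}=I+\sigma_p^2\mathcal K+o(\sigma_p^2)$, which gives the following limit.

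**Corollary 4.3 (Random Walk).** *Under Assumption 4.1, for every $s\ge0$,*

$$P_{\sigma_p}^{\lfloor s/\sigma_p^2\rfloor}\to e^{s\mathcal K}\qquad\text{as }\sigma_p\to0.$$

The limiting walk is irreducible. Indeed, two non-neighbours have a third point in their ball, strictly closer to each than they are to one another, and induction on distance connects them. The identity of the original image is thus lost after order $\sigma_p^{-2}$ rounds. Exact posterior sampling would keep it for $e^{c/\sigma_p^2}$ rounds.

## 5 Connection to Exact Posterior Sampling

Bansal and Scott justify their guidance by Bayes' rule, which holds for the true likelihood $p(x_{\rm ref}\mid X_t)$. The Gaussian in (1) is the form that likelihood takes under a flat prior (Meng and Kabashima, 2022). Our results measure the cost of this substitution.

The true posterior gives $\{|z-x_{\rm ref}|\ge R\}$ mass at most $\exp\big(L-(R^2-r^2)/(2\sigma_p^2)\big)$. With $r=0$, it stays near the reference once $\sigma_p\ll RL^{-1/2}$, whereas SGPP can need $\sigma_p\ll RL^{-3/2}$. In the example of Theorem 3.5 with $\sigma_p=RL^{-3/2}$, SGPP errs with constant probability and the posterior errs with probability at most $e^{L-L^3/2}$.

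Smoothness of the support does not remove the effect. Take the product of a prior on a compact manifold with a two-point prior on $\{0,R\}$. The last coordinate of (2) evolves on its own, so Theorem 4.2 gives a tail of at least $c_\mu\sigma_p^2$ for small $\sigma_p$, at every reference on this two-sheeted manifold.

Our statements concern exact scores, continuous time, and guidance kept on throughout. They do not cover early stopping or the geometric mixture that Bansal and Scott use for editing. We do not know whether the $\sqrt D$ in Theorem 3.4 is necessary, and we have no closed form for $\kappa$.

## A Related Works

**Jacobian-Free Guidance.** The reference term in (1) is the pseudo-likelihood score of Meng and Kabashima (2022) with identity measurement and unit guidance scale. Our theorems therefore also describe that case of their stochastic sampler in continuous time. Jalal et al. (2021) use a similar annealed likelihood. For the identity measurement, an exact alternative is well known: run the unguided reverse SDE from the reference at noise level $\sigma_p$ (see Xu and Chi, 2024).

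**Errors of Guided Samplers.** The closest work is that of Burns and Fridovich-Keil (2026), who use finite-sample priors to exhibit hallucination by moment-matching samplers, and Porteous et al. (2026), who express the bias of diffusion posterior sampling as a path expectation. Xu et al. (2026) prove that plug-in guidance misweights a Gaussian mixture separated in an unobserved direction. Here every direction is observed and the true posterior is exponentially concentrated. We know of no earlier matching tail bounds over arbitrary priors for such a sampler.

**Geometry of Endpoints.** Baptista et al. (2025) describe unguided sampling on finite data through Voronoi cells. Chidambaram et al. (2024) and Cao et al. (2026) locate the endpoints of class-guided samplers for interval and convex supports. Like Cao et al., we track the distance to a convex set, in Step 1 of Appendix G. The role of the Gabriel graph appears to be new.

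**Tools.** The coordinates $(\theta,q)$ are those of stochastic localization (Eldan, 2013). The cancellation of second-order terms in Appendices C and D also underlies the density estimator of Skreta et al. (2025). Li and Jiao (2025) use martingales to analyse class guidance for general data. Appendix B adapts classical moving-boundary arguments (Uchiyama, 1980; Novikov, 1981; Denisov et al., 2018).

## B Background on Moving Boundaries

Let $B$ be a real Brownian motion. Increasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated (Pitt, 1982). By approximation on finite sets of times, this *association* property extends to events that $B$ stays above a given curve.

**Lemma B.1.**

(i) *Let $f>0$ be increasing and absolutely continuous, and let $0<u_0\le U$. Then*

$$\mathbb P(B\ge-f\text{ on }[0,U])\le\sqrt{2\pi/U}\,f(u_0)\exp\Big(\sqrt{2\pi}\int_{u_0}^Uf'(u)u^{-1/2}du\Big).$$

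(ii) *Let $g(u)=C_0(T^3+u)^{2/5}$ with $C_0,T\ge1$. For $a\ge0$ put*

$$\pi_\pm(a,b)=\mathbb P\big(a+B(u)+bu/2>\pm g(u)\text{ for all }u\ge0\big).$$

*Then $\lim_{b\downarrow0}\pi_\pm(a,b)/b$ exists and differs from $a$ by at most $C(T^{6/5}+aT^{-3/10})$, where $C$ depends only on $C_0$.*

(iii) *There are absolute $a_0,c>0$ such that, for $U\ge1$,*

$$\mathbb P\big(a_0+B(u)\ge(1+u)^{2/5}\text{ on }[0,U]\big)\ge cU^{-1/2}.$$

*Proof.* (i) Let $\tau=\inf\{u:B(u)<-f(u)\}$ and $G(u)=\mathbb Ef(u\wedge\tau)$. Optional stopping and association give

$$G(u)=\mathbb E\big[(B(u)+f(u))^+;\tau\ge u\big]\ge\sqrt{u/2\pi}\;\mathbb P(\tau\ge u).$$

Hence $G'=f'\,\mathbb P(\tau\ge u)\le f'\sqrt{2\pi/u}\,G$. Apply Gronwall's inequality, using $G(u_0)\le f(u_0)$.

(ii) If $a\le\pm g(0)$, then $\pi_\pm=0$ and the claim holds. Otherwise let $\tau$ be the first time that $a+B$ meets $\pm g$. Part (i), with $f=a+g$ and $u_0=T^3$, gives $\mathbb P(\tau>u)\le C(a+T^{6/5})u^{-1/2}$ for $u\ge T^3$. Integrating against $g'$ yields

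$$\mathbb Eg(\tau)\le C(T^{6/5}+aT^{-3/10}). \tag{9}$$

By Girsanov's theorem, the probability of meeting the boundary under drift $b/2$ is $\mathbb Ee^{bB(\tau)/2-b^2\tau/8}$. Under drift $-b/2$ it is $\mathbb Ee^{-bB(\tau)/2-b^2\tau/8}$, and this equals $1$ because $g$ is sublinear. Subtracting,

$$\pi_\pm(a,b)=\mathbb E\big[2\sinh(-bB(\tau)/2)\,e^{-b^2\tau/8}\big].$$

We have $|B(\tau)|\le a+g(\tau)$, and $b(a+g(u))/2-b^2u/8$ is bounded above over $b\le1$ and $u\ge0$. Dominated convergence gives $\pi_\pm/b\to a\mp\mathbb Eg(\tau)$. Now use (9).

(iii) Take the sign $+$, $C_0=1$ and $a=a_0=T^{3/2}$. Choose the absolute constant $T$ so large that $a_0>g(0)$ and (9) is at most $a_0/2$. Optional stopping gives $\mathbb E[a_0+B(U);\tau>U]\ge a_0/2$. Also,

$$\mathbb E(a_0+B(U\wedge\tau))^2=a_0^2+\mathbb E(U\wedge\tau)\le C\sqrt U.$$

Cauchy–Schwarz gives $\mathbb P(\tau>U)\ge cU^{-1/2}$. ∎

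## C Proof of Proposition 3.1

Write $e=m-x$, $\phi=\gamma x/\lambda$, $h_1=(|x|^2+D/\lambda)^{1/2}$ and $h_2=(\delta^2+D/\lambda)^{1/2}$. From the definition of $q$,

$$\delta^2=|e|^2+V+\tfrac2\lambda\mathrm{KL}(q\|\mu)\ge|e|^2+V\ge\operatorname{dist}(x,\mathcal M)^2. \tag{10}$$

As a function of $(x,\lambda)$, $N=\lambda\delta^2/2$ satisfies

$$\nabla N=-\lambda e,\qquad\Delta N=\lambda D-\lambda^2V,\qquad\partial_\lambda N=\tfrac12(|e|^2+V).$$

Itô's formula and (2) give

$$\begin{aligned}\lambda\,d(h_1^2)&=2x\cdot(e-\phi)\,d\lambda+2x\cdot dW,\\ \lambda\,d(h_2^2)&=(2e\cdot\phi-|e|^2-\delta^2)\,d\lambda-2e\cdot dW.\end{aligned} \tag{11}$$

Taking square roots adds nonpositive Itô terms. Since $|e|\le h_2$ and $|\phi|\le h_1$, the drift of $h_1+h_2$, multiplied by $\lambda$, is at most

$$|e|-\frac{|\phi||x|}{h_1}+|\phi|-\frac{|e|^2+h_2^2-D/\lambda}{2h_2}\le(h_1-|x|)+\frac{D}{2\lambda h_2}\le\frac32\sqrt{D/\lambda}.$$

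The term $3\sqrt{D/\lambda}$ in $\Psi$ cancels this. The martingale part has $\zeta=x/h_1-e/h_2$.

Now let $b>0$. By (3), $\mathbb E|x|^2$ is bounded for $\lambda\ge1$, so $\mathbb E|\phi|^2=O(\lambda^{-2})$. By (11), $(\lambda\,\mathbb Eh_2^2)'\le D/\lambda+\mathbb E|\phi|^2$, so $\mathbb Eh_2^2=O(\lambda^{-1}\log\lambda)$. The drift $(e-\phi)/\lambda$ of $x$ is therefore almost surely integrable at infinity. The integral $\int_1^\infty dW/\lambda$ also converges. Thus $x_\infty$ exists, and it lies in $\mathcal M$ by (10). ∎

## D Proof of Proposition 3.2

Let $A=\log\int e^{\theta\cdot z-\lambda|z|^2/2}\mu(dz)$. Then

$$Y=\gamma\Big(L+A-\theta\cdot\bar z+\frac\lambda2\int|z|^2d\nu\Big).$$

The bound on $Y_s$ follows from $A\le|\theta|^2/(2\lambda)$.

Itô's formula gives $dA=m\cdot d\theta-\frac12|m|^2d\lambda$. Also,

$$A-m\cdot\theta=-\mathrm{KL}(q\|\mu)-\tfrac\lambda2(|m|^2+V)\le-\tfrac\lambda2|m|^2.$$

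Using (2) and (4), we obtain

$$d(\gamma A)=\big[\gamma'(A-m\cdot\theta)+\tfrac\gamma2|m|^2\big]d\lambda+\gamma m\cdot dW\le\tfrac b2\gamma^2|m|^2d\lambda+\gamma m\cdot dW.$$

Put $w=m-\bar z$. Since $(\lambda\gamma)'\le2\gamma$,

$$dY\le L\,d\gamma+\gamma w\cdot dW+\big[\tfrac b2\gamma^2|m|^2-\gamma m\cdot\bar z+\gamma r^2\big]d\lambda.$$

Since $0\le b\gamma\le1$, the first two terms in the bracket satisfy

$$\tfrac b2\gamma^2|m|^2-\gamma m\cdot\bar z=\tfrac b2\gamma^2|w|^2+(b\gamma-1)\gamma\,w\cdot\bar z+(\tfrac{b\gamma}2-1)\gamma|\bar z|^2\le\tfrac b2\gamma^2|w|^2+r\gamma|w|.$$

Integrate from $s$, use $\int_s^\lambda\gamma|w|\le\sqrt{\lambda u}$, and write $\int_s^\lambda\gamma w\cdot dW=B(u)$ by the Dambis–Dubins–Schwarz theorem. ∎

## E Proof of Proposition 3.3

Let $S'=\max(S,6400\,\ell^2)$. Inequality (7) is trivial if $\Lambda<2S'$, so assume otherwise. Then $r\le\Lambda^{-1/2}\le1/80$, and $\lambda/2\le\gamma\le\lambda$ on $[0,\Lambda]$.

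Choose a grid $\lambda_j=2^j\lambda_0$, $0\le j\le J$, with $\lambda_0\in[S',2S')$ and $\lambda_J=\Lambda$. By (5), $\Psi\le2|x|+1/10$ on the grid. Put $\bar x_\lambda=x_\lambda-n_{S,\lambda}$.

**Step 1: Staying distant is unlikely.** For $s\in\{S,\lambda_1,\dots,\lambda_J\}$, let $H_s$ be the event that $|\bar x_{\lambda_j}|\ge1/10$ for all $j\ge1$ with $\lambda_j>s$. Set $\tau=\lambda_0+s+s|\bar x_s|^{1/2}$, with $\tau=\lambda_0$ if $s=0$. We claim that

$$\mathbb P(H_s\mid\mathcal F_s)\le C(Y_s+\tau^{3/2})\Lambda^{-3/2}. \tag{12}$$

We may assume that $\Lambda/\tau$ exceeds a large absolute constant, since otherwise (12) is trivial.

Let $u$ be the clock of Proposition 3.2. We have $\lambda\gamma_\lambda\bar x_\lambda=s\gamma_s\bar x_s+\int_s^\lambda\gamma m$. On $H_s$, at each grid point in its definition, Cauchy–Schwarz gives

$$\lambda\gamma/10\le\tau^2+\sqrt{\lambda u}+r\lambda\gamma,\qquad\text{hence}\qquad\lambda\le C(\tau+u^{1/3}).$$

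Because $u$ is nondecreasing and the grid has ratio two, the last inequality holds throughout $[s,\Lambda]$ with a larger $C$. In particular, $u(\Lambda)\ge U:=c\Lambda^3\ge\tau^3$. By (6), $B\ge-f$ on $[0,U]$, where

$$f(u)=Y_s+C\big(\ell\tau+r\tau^2+\ell u^{1/3}+ru^{2/3}+bu\big).$$

Since $\ell\le\tau^{1/2}$, $r\le\Lambda^{-1/2}$ and $b\le\Lambda^{-3/2}$, we have $f(\tau^3)\le Y_s+C\tau^{3/2}$ and

$$\int_{\tau^3}^Uf'(u)u^{-1/2}du\le C\big(\ell\tau^{-1/2}+rU^{1/6}+bU^{1/2}\big)\le C.$$

Lemma B.1(i), applied conditionally on $\mathcal F_s$, proves (12).

**Step 2: Restarting after the last large fluctuation.** For $j\ge1$ define

$$Z_j=\max\big(Q_{\lambda_j}-Q_{\lambda_{j-1}},\,|n_{S,\lambda_j}|\big),\qquad E_j=\big\{Z_j\ge2^{-j/4}/20,\ |x_{\lambda_j}|\le1+2Z_j\big\}.$$

Let $\psi_j=1-2^{-j/4}/2$, so that $\psi_j-\psi_{j-1}\ge2^{-j/4}/20$. Suppose $\Psi_\Lambda>1$. Let $k$ be the last index for which $E_k$ occurs, with $k=0$ if there is none.

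If $\Psi_{\lambda_j}>\psi_j$ and $\Psi_{\lambda_{j-1}}\le\psi_{j-1}$, then Proposition 3.1 and (5) imply $E_j$. Downward induction from $J$ therefore gives $\Psi_{\lambda_j}>\psi_j\ge1/2$ for all $j>k$, and so $|x_{\lambda_j}|\ge1/5$. For these $j$ we also have $|n_{S,\lambda_j}|\le|x_{\lambda_j}|/2$, since otherwise $E_j$ occurs. Hence

$$\{\Psi_\Lambda>1\}\subset H_S\cup\bigcup_{k=1}^J(E_k\cap H_{\lambda_k}). \tag{13}$$

**Step 3: Summation.** By (12) and the bound on $Y_S$, the event $H_S$ has conditional probability at most $C\Gamma_S\Lambda^{-3/2}$.

On $E_k$, with $s=\lambda_k$, we have $Y_s+\tau^{3/2}\le C\lambda_k^2(1+Z_k)^2$. The increment of $Q$ in $Z_k$ has quadratic variation at most $4/\lambda_k$, and $\sqrt{D/\lambda_k}\le2^{-k/2}/80$. The exponential martingale inequality and Gaussian concentration give

$$\mathbb P(Z_k\ge a\mid\mathcal F_S)\le2e^{-c\lambda_ka^2}\qquad\text{for }a\ge2^{-k/4}/20.$$

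As $\lambda_k2^{-k/2}\ge\sqrt{\lambda_k}$, the union over $k$ in (13) contributes at most

$$C\Lambda^{-3/2}\sum_k\lambda_k^2e^{-c\sqrt{\lambda_k}}\le C\Lambda^{-3/2}.$$

This proves (7).

For (8), take $\Lambda=(b+r^3)^{-2/3}$. The claim is trivial if $S>\Lambda$. Otherwise, $\Psi_\Lambda\le1$ and $|x_\infty|\ge2$ force $Q_\infty-Q_\Lambda\ge1$. This has conditional probability at most $e^{-\Lambda/8}\le C\Lambda^{-3/2}$. Combine with (7). ∎

## F Proof of Theorem 3.5

Rescale so that $R=1$. Then $r<1$ and $b\le L^{-3}$. Put $s_\lambda=\theta_\lambda\cdot v-\lambda(1-r)/2$, and let $\omega_\lambda=q_\lambda(\{-rv\})$. Then

$$\omega\le2e^{-L-(1+r)s},\qquad m\cdot v=1-(1+r)\omega.$$

Let $u=\int_0^\lambda\gamma^2$ and $B(u)=\int_0^\lambda\gamma\,v\cdot dW$. Equations (2) and (4) give

$$s=\tilde s-\frac{1+r}\gamma\int_0^\lambda\gamma\omega,\qquad\text{where}\quad\gamma\tilde s=B(u)+\tfrac b2u+\tfrac r2\lambda\gamma.$$

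**A sufficient event.** Suppose that

$$\tilde s_\lambda\ge\lambda^{1/5}-L/4\quad\text{for all }\lambda>0. \tag{14}$$

As long as $\tilde s-s\le1$, we have $\omega\le Ce^{-L/2-\lambda^{1/5}}$, and so $\tilde s-s\le Ce^{-L/2}$. This is less than $1$ when $L_0$ is large. By continuity, $\tilde s-s<1$ for all time. Then $s\to\infty$, which forces $x_\infty=v$.

**Its probability.** By (4),

$$\gamma\lambda^{1/5}\le(\lambda\gamma^2)^{2/5}\le2u^{2/5},\qquad\lambda\gamma\ge u^{2/3},\qquad\gamma\ge\tfrac12\min(\lambda,1/b)\ge\tfrac12\min(u^{1/3},L^2).$$

Let $\hat B(w)=L^{-3}B(L^6w)$, and take $L_0$ so large that $2L^{-3/5}\le1/16$. Then (14) holds if, for all $w\ge0$,

$$\hat B(w)\ge\tfrac1{16}w^{2/5}-\tfrac18\min(w^{1/3},1)-\tfrac12\big(L^3bw+Lrw^{2/3}\big).$$

Either $L^3b$ or $L^3r^3$ is at least $\varepsilon/2$. In both cases, the last bracket is at least $\frac12\varepsilon^{1/3}w^{2/3}$ for $w\ge\varepsilon^{-2}$. It therefore suffices that both of the following events occur:

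$$\begin{aligned}G_1&=\{\hat B(w)\ge-w^{1/3}/16\text{ on }[0,1],\ \ \hat B(w)\ge w^{2/5}\text{ on }[1,\varepsilon^{-2}]\},\\G_2&=\{\hat B(w)\ge w^{2/5}-\tfrac14\varepsilon^{1/3}w^{2/3}\text{ on }[\varepsilon^{-2},\infty)\}.\end{aligned}$$

By the law of the iterated logarithm at zero and the Markov property, there is a positive absolute probability that the condition on $[0,1]$ holds and $\hat B(1)\ge a_0$. Lemma B.1(iii) then gives $\mathbb P(G_1)\ge c\varepsilon$. By scaling,

$$\mathbb P(G_2)\ge\mathbb P\big(B(w)\ge w^{2/5}-\tfrac14w^{2/3}\text{ for all }w\ge1\big).$$

The right side is positive, because $\inf_{w\ge1}[B(w)-B(1)+\frac14w^{2/3}-w^{2/5}]$ is finite and independent of $B(1)$. Association gives $\mathbb P(G_1\cap G_2)\ge c\varepsilon$. ∎

## G Proof of Theorem 4.2

Take $y=0$ and $r=0$, so that $\bar z=0$ and $Y=-\gamma\log q(\{0\})$. Constants may now depend on $\mu$. Let $\rho$ be the distance from $0$ to the rest of $\mathcal M$. Let $\mathcal G$ be the set of Gabriel neighbours of $0$. It is nonempty, since it contains every nearest neighbour.

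For $S\le T$, the exponential martingale inequality gives, uniformly in $b$,

$$\mathbb P\Big(\sup_{T\le\lambda\le2T}|n_{S,\lambda}|>a\Big)\le Ce^{-cTa^2}. \tag{15}$$

By (3), all moments of $x_\lambda$ are bounded uniformly in $\lambda\ge1$ and $b$.

**Step 1: Gabriel edges trap the path.** For $z\in\mathcal G$, let $d_z$ be the distance to the segment $[0,z]$. If $x\in[0,z]$, the ball about $x$ of radius $\min(|x|,|x-z|)$ lies in the ball with diameter $[0,z]$. Every other data point is therefore at distance greater than $\min(|x|,|x-z|)$ from $x$.

By compactness there is $\epsilon\in(0,\rho/4)$ such that, for each $z\in\mathcal G$, the tube $\{d_z\le4\epsilon\}$ meets $\mathcal M$ only in $\{0,z\}$, and

$$q_\lambda(\{0,z\})\ge1-Ce^{-c\lambda}\qquad\text{whenever }d_z(x_\lambda)\le4\epsilon. \tag{16}$$

In that tube, $d_z(m_\lambda)\le Ce^{-c\lambda}$. Apply the convex function $d_z$ to (3), up to the exit time from the tube. For large $S$, this yields the following trapping property:

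$$d_z(x_S)\le2\epsilon\ \text{ and }\ \sup_{S\le\lambda\le S'}|n_{S,\lambda}|\le\epsilon/2\quad\Longrightarrow\quad\sup_{S\le\lambda\le S'}d_z(x_\lambda)\le d_z(x_S)+\epsilon. \tag{17}$$

**Step 2: The path finds a Gabriel edge.** Let $\mathcal T=\bigcup_{z\in\mathcal G}\{d_z\le2\epsilon\}$. We claim that for large $T$ and $0\le b\le1/T$,

$$\mathbb P(x_T\notin\mathcal T)\le Ce^{-cT}. \tag{18}$$

Add the equations in (11), and use (10) and $|x-\phi|\le b\lambda|x|$:

$$\lambda\,d(h_1^2+h_2^2)\le\big[-2|m-2x|^2-V+2b\lambda|x||m-2x|\big]d\lambda+2(2x-m)\cdot dW.$$

Fix $K>1$ and take $T\ge K$. Outside an event of probability $C_Ke^{-c_KT}$, two bounds hold. First, $|n_{0,\lambda}|\le\epsilon/4$ on $[T/K,T]$, by (15). Second, $\int_{T/K}^T2\lambda^{-1}(2x-m)\cdot dW\le1$. For the second, stop the integral when the first fails; its quadratic variation is then at most $CK/T$.

When both hold, $x$, $h_1$ and $h_2$ are bounded independently of $K$. Hence

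$$\int_{T/K}^T\big(|m-2x|^2+V\big)\frac{d\lambda}\lambda\le C_*,$$

with $C_*$ independent of $K$. At some $S\in[T/K,T]$ we therefore have $|m-2x|^2+V\le C_*/\log K$.

For large $K$, small variance forces $q_S$ to give mass at least $1/2$ to one point $z$. Then $|m_S-z|^2\le2V_S$, so $x_S=z/2+O((\log K)^{-1/2})$. For every other data point $w$, the inequality $q_S(\{w\})\le q_S(\{z\})$ gives $|x_S-w|^2-|x_S-z|^2\ge-C/S$. Thus

$$\langle w,w-z\rangle\ge-C(\log K)^{-1/2}-CK/T.$$

These inner products take finitely many values. Choosing $K$ large, and then $T$ large, makes them nonnegative. By Assumption 4.1, either $z=0$ or $z\in\mathcal G$. In both cases $x_S$ is within $\epsilon$ of a Gabriel edge. Since $|n_{S,\lambda}|\le|n_{0,\lambda}|+|n_{0,S}|\le\epsilon/2$, the pathwise statement (17) proves (18).

Now take $T=1/b$. By (15), (17) and (18), $x_\infty\in\{0\}\cup\mathcal G$ outside an event of probability $Ce^{-c/b}$. This proves part 2.

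**Step 3: Irregular noise is negligible.** Fix $z\in\mathcal G$. We will send $b\to0$ with $T$ fixed, and then $T\to\infty$. The notation $o(1)$ refers to the second limit. Write $\mathbb P^0,\mathbb E^0$ for the process with $b=0$. Proposition 3.3, rescaled, gives for $S,T\ge1$

$$\mathbb P(x_\infty\ne0\mid\mathcal F_S)\le CbS^2(1+|x_S|^2),\qquad\mathbb P^0(|x_T|\ge\rho/3)\le CT^{-3/2}. \tag{19}$$

Let $T_k=2^kT$. Let $\mathcal B_k$ be the event that $|n_{T,\lambda}|+|Q_\lambda-Q_{T_k}|>T_k^{-1/3}$ somewhere on $[T_k,T_{k+1}]$, and put $\mathcal B=\bigcup_{k\ge0}\mathcal B_k$. Then $\mathbb P(\mathcal B_k\mid\mathcal F_T)\le Ce^{-cT_k^{1/3}}$.

Apply (19) at $T_{k+1}$ on $\mathcal B_k$, and at $T$ on $\{x_T\notin\mathcal T\}$. Cauchy–Schwarz and (18) give, uniformly in $b\le1/T$,

$$b^{-1}\,\mathbb P\big(\{x_\infty\ne0\}\cap(\mathcal B\cup\{x_T\notin\mathcal T\})\big)=o(1). \tag{20}$$

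Define

$$\mathcal A=\{x:d_z(x)\le2\epsilon,\ |x|\ge\rho/3\},\qquad\kappa_T=\mathbb E^0[Y_T;\,x_T\in\mathcal A].$$

Since $m$ is bounded, Girsanov's theorem shows that the law of $x_T$ under $\mathbb P^0$ is equivalent to Lebesgue measure. The boundary of $\mathcal A$ is null, so both $Y_T$ and $\mathbf 1_{\mathcal A}(x_T)$ converge almost surely as $b\to0$. On $\{x_T\in\mathcal A\}$ we have $Y_T\le CT^2$.

**Step 4: Upper asymptotics.** Suppose that $x_\infty=z$, that $x_T\in\mathcal T$, and that $\mathcal B$ fails. For large $T$, Proposition 3.1 and (5) give $|x_\lambda|\ge\rho/3$ for all $\lambda\ge T$. By (17), $x_T$ cannot lie in the $2\epsilon$-tube of another neighbour. Hence $x_T\in\mathcal A$.

With $u=\int_T^\lambda\gamma^2|m|^2$, equation (3) gives $\rho\lambda\gamma/4\le CT\gamma_T+\sqrt{\lambda u}$. It follows that $\lambda\gamma^2\le C(T^3+u)$. Thus $u\to\infty$. Since $\gamma^3\le\lambda\gamma^2$, we also have $L\gamma<g(u)$, where $g$ is as in Lemma B.1(ii) with $C_0$ depending only on $\mu$.

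By (6), $Y_T+B(u)+bu/2>-g(u)$ for all $u$. This event has conditional probability $\pi_-(Y_T,b)$. Because $\pi_-$ is monotone in its first argument, Lemma B.1(ii) and the reverse Fatou lemma apply. With (20), they give

$$\limsup_{b\to0}\frac{\mathbb P(x_\infty=z)}b\le(1+CT^{-3/10})\kappa_T+CT^{6/5}\,\mathbb P^0(x_T\in\mathcal A)+o(1)=(1+o(1))\kappa_T+o(1). \tag{21}$$

The last step uses (19).

**Step 5: Lower asymptotics.** Condition on $\mathcal F_T$, with $x_T\in\mathcal A$. Put $s_\lambda=\theta_\lambda\cdot z-\lambda|z|^2/2$, so that $q(\{z\})/q(\{0\})$ is a constant multiple of $e^s$. By (16), $|Y_T-\gamma_Ts_T^+|\le CT$.

Now let $u=|z|^2\int_T^\lambda\gamma^2$ and $B(u)=\int_T^\lambda\gamma z\cdot dW$. By (2) and (4),

$$\gamma s=\tilde Y+\int_T^\lambda\gamma\,(m-z)\cdot z,\qquad\tilde Y_\lambda=\gamma_Ts_T+B(u)+\tfrac b2u. \tag{22}$$

By (4), we can choose $C_0$ so that $g(u)\ge\gamma\lambda^{1/5}+1$. Let $\mathcal S$ be the event that $\tilde Y_\lambda>g(u)$ for all $\lambda\ge T$. Its conditional probability is $\pi_+(\gamma_Ts_T^+,b)$.

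On $\mathcal S\setminus\mathcal B$, the path stays in $\{d_z\le3\epsilon\}$ by (17). As long as $s\ge\lambda^{1/5}$, (16) gives $|m-z|\le C(e^{-\lambda^{1/5}}+e^{-c\lambda})$. For large $T$, the integral in (22) then has absolute value below $1$. By continuity, $s>\lambda^{1/5}$ for all $\lambda\ge T$, and hence $x_\infty=z$.

A Brownian motion with drift $b/2$, started at $a>0$, stays positive with probability $1-e^{-ab}$. Therefore $\mathbb P(\mathcal S\mid\mathcal F_\lambda)\le b\tilde Y_\lambda^+$. Applying this at $T_{k+1}$, with Cauchy–Schwarz, gives for large $T$

$$\mathbb P(\mathcal S\cap\mathcal B\mid\mathcal F_T)\le Cb\sum_kT_k^3e^{-cT_k^{1/3}}\le b.$$

So $\mathbb P(x_\infty=z\mid\mathcal F_T)\ge\pi_+(\gamma_Ts_T^+,b)-b$. Lemma B.1(ii), monotonicity of $\pi_+$, and Fatou's lemma give

$$\liminf_{b\to0}\frac{\mathbb P(x_\infty=z)}b\ge\mathbb E^0\Big[\big((1-CT^{-3/10})Y_T-CT^{6/5}\big)^+;\,x_T\in\mathcal A\Big]. \tag{23}$$

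**Step 6: Conclusion.** By (19), the right side of (23) is at least $(1-o(1))\kappa_T-o(1)$. The left side is finite by Theorem 3.4, so $\kappa_T$ is bounded for large $T$. Comparing (21) and (23) as $T\to\infty$ shows that $\kappa(0,z)$ exists, is finite, and equals $\lim_T\kappa_T$.

Finally, fix one large $T$. The event $|x_T-z|<\epsilon$ has positive $\mathbb P^0$-probability. On it, $x_T\in\mathcal A$ and $Y_T\ge cT^2$. The right side of (23) is therefore positive, and so is $\kappa(0,z)$. ∎
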